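\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{exa}{Example}
\newcommand{\Rs}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Lf}{\mathcal{L}}
\newcommand{\Rf}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Os}{\mathcal{O}}
\newcommand{\Ps}{\mathcal{P}}

\begin{document}
\title{Universally Linked Pairs in General Position:\\ One Stress Suffices up to Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call two non-adjacent vertices of a graph $G$ linkable in $\Rs^r$ if they are universally linked in some framework of $G$ in general position in $\Rs^r$. We determine the linkable pairs of every graph for $r\le 3$.

We prove the following. (i) For $r\le3$, one framework links all linkable pairs at once, and one positive semidefinite stress matrix certifies them all through Alfakih's sufficient condition. (ii) These pairs are described by sums of $(r+1)$-connected graphs, subject to a sign condition when $r=3$, and they can be listed in polynomial time. (iii) The bound on $r$ is sharp: for every $r\ge4$ there is a linkable pair that no stress matrix of any general position framework certifies.
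\end{abstract}

\section{Introduction and Main Results}

Let $G$ be a simple graph on a set $V$ of $n\ge r+2$ vertices, and let $\overline E(G)$ be its set of missing edges. A \emph{framework} $(G,p)$ in $\Rs^r$ places each vertex $i$ at a point $p^i$. It is in \emph{general position} if any $r+1$ of these points are affinely independent. A pair $kl\in\overline E(G)$ is \emph{universally linked} in $(G,p)$ if the distance from $k$ to $l$ is the same in all frameworks of $G$, in any dimension, with the edge lengths of $(G,p)$.

A \emph{stress matrix} of $(G,p)$ is a symmetric matrix that vanishes on $\overline E(G)$ and whose rows are affine dependencies of $p$. For $y\in\Rs^{\overline E(G)}$, let $\mathcal E(y)$ be the symmetric matrix equal to $y$ on the missing edges and to zero elsewhere. We start from two known results.

\begin{thm}[Alfakih \cite{alf15}]\label{pair}
Let $\Omega$ be a positive semidefinite stress matrix of $(G,p)$ and let $kl\in\overline E(G)$. If
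\begin{equation}\label{cert}
\Omega\,\mathcal E(y)=0\quad\text{implies}\quad y_{kl}=0,
\end{equation}
then $kl$ is universally linked.
\end{thm}

\begin{thm}[Alfakih \cite{alf17}, building on \cite{lss}]\label{conn}
Every $(r+1)$-connected graph has a universally rigid framework in general position in $\Rs^r$, that is, one in which all missing edges are universally linked.
\end{thm}

When (\ref{cert}) holds we say that $\Omega$ \emph{certifies} $kl$. For a given framework this condition is not necessary \cite{alf15}, and the general certificates of Connelly and Gortler \cite{cg} use sequences of matrices.

Theorem \ref{conn} says nothing about graphs of lower connectivity. Call $kl\in\overline E(G)$ \emph{linkable} in $\Rs^r$ if it is universally linked in at least one general position framework of $G$ in $\Rs^r$. Which pairs are linkable? Can they be linked simultaneously? Does Theorem \ref{pair} find them all? The answer suggested by Menger's theorem is wrong. Two vertices of $K_{2,3}$ are joined by three internally disjoint paths, yet they are not linkable in the plane.

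Our first result is a converse of Theorem \ref{pair} at the level of graphs.

\begin{thm}\label{main1}
Let $r\le3$. Every graph $G$ has a framework in general position in $\Rs^r$ with a positive semidefinite stress matrix that certifies every pair linkable in $\Rs^r$.
\end{thm}

To say which pairs these are, we need some definitions. Let $\B$ be a family of subsets of $V$, called \emph{blocks}. A \emph{cut} of a family is a partition into two nonempty subfamilies, its \emph{sides}, whose unions share at most $r$ vertices. These vertices form its \emph{separator}. The \emph{torso} $G_B$ of a block $B$ is the graph on $B$ in which two vertices are adjacent if they are adjacent in $G$ or lie together in another block. Edges of torsos that are missing in $G$ are \emph{virtual}. We call $\B$ an \emph{$r$-family} if all torsos are $(r+1)$-connected and every subfamily with at least two blocks has a cut.

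An \emph{LSS matrix} of a graph $H$ is a positive semidefinite matrix of nullity $r+1$ whose nonzero off-diagonal entries are exactly at the edges of $H$, and such that each nonzero vector in its column space has at least $r+2$ nonzero entries. The name refers to Lov\'asz, Saks and Schrijver \cite{lss}. An $r$-family is \emph{balanced} if its torsos have LSS matrices that give every virtual edge at least one positive and one negative entry.

\begin{thm}\label{main2}
Let $r\le3$.
\begin{enumerate}
\item A missing edge is linkable in $\Rs^r$ if and only if it lies in a block of a balanced $r$-family.
\item For $r\le2$ every $r$-family is balanced.
\item A balanced $r$-family whose blocks contain all linkable pairs can be found in polynomial time.
\end{enumerate}
\end{thm}

For $r=3$ the algorithm uses a fixed finite table: the sign patterns of LSS matrices of order at most an absolute constant $n_0$. We do not compute $n_0$ or the table. The next example shows that signs do matter.

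\begin{exa}
Let $\Delta$ be a triangulated sphere on $t$ vertices, obtained from the tetrahedron by repeatedly inserting a vertex into a face. For each face add two adjacent new vertices joined to its three corners, and then delete the edges of $\Delta$. The resulting $5$-sets form a $3$-family whose torsos are copies of $K_5$. An LSS matrix of $K_5$ has the form $zz^T$, so its three entries on a face are negative an even number of times, and all such patterns occur. Hence the family is balanced exactly when the dual graph of $\Delta$ has an orientation with even in-degrees. This holds exactly when its number of edges, $3t-6$, is even.

So for even $t$ all edges of $\Delta$ are linkable in $\Rs^3$. For odd $t$ no pair is linkable. Indeed, the procedure of Section \ref{red} can reach this family, and must then delete a block. The neighbouring torsos lose an edge and are removed in turn, until nothing is left.
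\end{exa}

Theorem \ref{main1} holds in no higher dimension.

\begin{thm}\label{main3}
For every $r\ge4$, some graph has a pair that is linkable in $\Rs^r$ but satisfies (\ref{cert}) for no stress matrix of any general position framework in $\Rs^r$.
\end{thm}

The three theorems are proved in Section \ref{proofs}. The closest earlier work is Theorem \ref{conn} and the description by Connelly, Gortler and Theran \cite{cgt} of general position stress matrices of rank $n-r-1$. Both require $(r+1)$-connectivity. Ben-David \cite{bd} used connected subgraphs and degeneracy to bound the dimension in which a nonzero positive semidefinite stress can occur in general position. For generic frameworks, with equivalent frameworks confined to the same dimension, linked pairs in the plane are characterized in \cite{jv,jt}; see \cite{gar} for a stress condition.

Several of our tools are borrowed. Cancelling stresses on a shared edge is familiar from \cite{con}. The normal form of Section \ref{signs} is a variant of the rubber band constructions of \cite{llw,cgt}. Lifting a matrix from a minor by the Strong Arnold Property is Colin de Verdi\`ere's method \cite{cdv}, and the two minors we lift from are those of Belk and Connelly \cite{bc}.

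\subsection{Notation}

We write $e$ for the all-ones vector, $\delta_v$ for a unit vector, $L^+$ for the pseudoinverse, and $\Omega[N]$ for a principal submatrix. The \emph{weight} of a vector is its number of nonzero entries. The \emph{graph} of a symmetric matrix has an edge for each nonzero off-diagonal entry, and the matrix \emph{fits} $H$ if this graph is a subgraph of $H$. \emph{Scaling} replaces $\Omega$ by $D\Omega D$ with $D$ diagonal and nonsingular. It is a \emph{switching} if $D^2=I$. Condition (\ref{cert}) is invariant under scaling. Matrices and vectors indexed by a block are extended to $V$ by zeros. The union of a family $\C$ is $V(\C)$.

\section{Preliminaries}

\subsection{General Position and the Strong Arnold Property}

Given $\Omega$, let $\pi_v$ be the rows of a matrix whose columns are a basis of its null space. A set of vertices is \emph{independent} if their vectors $\pi_v$ are linearly independent. The weight condition on an LSS matrix says that any $r+1$ vertices are independent.

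\begin{lem}\label{real}
Suppose every nonzero vector of a subspace $R\subseteq\Rs^V$ has weight at least $r+2$. Then for some nonsingular diagonal $D$, the space $DR$ consists of affine dependencies of a configuration in general position in $\Rs^r$.
\end{lem}
\begin{proof}
The space $R^\perp$ projects onto any $r+1$ coordinates. So for generic $f_0,\dots,f_r\in R^\perp$, all entries of $f_0$ and all maximal minors of $[f_0\cdots f_r]$ are nonzero. Take $p^v=(f_1(v),\dots,f_r(v))/f_0(v)$ and $D_{vv}=f_0(v)$.
\end{proof}

We say that $\Omega$ has the \emph{Strong Arnold Property} (SAP) if no nonzero symmetric bilinear form $Q$ satisfies $Q(\pi_u,\pi_v)=0$ for all $u=v$ and all edges $uv$ of the graph of $\Omega$. This is a transversality condition \cite{alf15,cdv}, and the implicit function theorem gives the following standard consequence.

\begin{lem}\label{sap}
Let $\Omega\succeq0$ have the SAP, and let $Z(A,\epsilon)$ be a smooth symmetric matrix function with $Z(A,0)=0$. For small $\epsilon$ there is a matrix $A$ with the same graph as $\Omega$, tending to $\Omega$ as $\epsilon\to0$, such that $A+Z(A,\epsilon)$ is positive semidefinite with the nullity of $\Omega$.
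\end{lem}

By \cite{lss}, the vertices of an $(r+1)$-connected graph $H$ of order $h$ can be represented by vectors in linear general position in $\Rs^{h-r-1}$, with non-adjacent vertices orthogonal. Their Gram matrix is an LSS matrix, except that it may vanish on some edges. It has the SAP, as does every LSS matrix, because the vectors $\pi_u$ over the support of any row span $\Rs^{r+1}$. Lemma \ref{sap} fills in the zeros. So every $(r+1)$-connected graph has an LSS matrix.

\subsection{Facts from Graph Theory}

The \emph{segments} of a subdivision $Y$ are the paths that replace the original edges. A \emph{bridge} of $Y$ in $H$ is an edge outside $Y$ with both ends in $Y$, or a component of $H-V(Y)$ with its edges to $Y$. We use three known results.
\begin{enumerate}
\item[(G1)] A graph of minimum degree at least $4$ has a $K_5$ or $K_{2,2,2}$ minor \cite{hj}.
\item[(G2)] For each $k$, every sufficiently large $4$-connected graph has as a minor the $2k$-spoke double wheel, the $k$-rung circular ladder, the $k$-rung M\"obius ladder, or $K_{4,k}$ \cite{oot}.
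\item[(G3)] If a $3$-connected graph contains a subdivision of a simple graph of minimum degree at least $3$, then it contains one with the same branch vertices in which no bridge has all its attachments on one segment (Tutte; see \cite{nt}).
\end{enumerate}

\subsection{Cuts and Scalings}

Let $\B$ be an $r$-family with $r\le3$, and let $\C\subseteq\B$. Torsos always refer to $\B$. A virtual edge is \emph{constrained} in $\C$ if all blocks containing it belong to $\C$. Call $\C$ \emph{balanced} if there are LSS matrices $\Omega_B$ of its torsos that give each constrained edge both signs. Subfamilies of a balanced family are balanced. A tuple $(\Omega_B)_{B\in\C}$ of LSS matrices is a \emph{solution} if its sum vanishes on the constrained edges. A cut of $\C$ is \emph{tight} if its separator is a triangle of constrained edges, each lying in a block on either side.

\begin{lem}\label{cuts}
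\begin{enumerate}
\item If a cut of $\C$ is not tight and both sides are balanced, then $\C$ is balanced.
\item If $\C$ is balanced, it has a solution.
\item Fix a solution of $\C$ and a cut $(\Lf,\Rf)$. Every solution of $\Lf$ close to the given one extends to a solution of $\C$ close to the given one.
\end{enumerate}
\end{lem}
\begin{proof}
In Part 1, at most two constrained edges occur on both sides. A common switching of one side gives each of them both signs.

Now suppose that nonzero numbers $w_{B,ij}$ are given, with the signs of the entries $(\Omega_B)_{ij}$. We claim that positive scalings make each vector $((\Omega_B)_{ij})_{B\ni i,j}$, $i\neq j$, a positive multiple of $(w_{B,ij})_{B\ni i,j}$. By induction this can be done on both sides of a cut. A common scaling of one side then matches the multiples on the separator, since $d_1d_2$, $d_1d_3$, $d_2d_3$ can be any positive numbers. The scalings can be taken close to $I$ if $w$ is close to the original entries.

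For Part 2 choose $w$ with zero sums on the constrained edges. For Part 3 choose such a $w$ close to the old entries and equal to the new ones on $\Lf$, and scale only blocks of $\Rf$.
\end{proof}

\section{Sign Patterns of $4$-Connected Graphs}\label{signs}

In this section $r=3$ and $H$ is $4$-connected. A signing of $E(H)$ is \emph{realizable} if it is the sign pattern of an LSS matrix.

\subsection{A Normal Form at a Triangle}

Let $T=\{1,2,3\}$ be a triangle and let $N=V(H)\setminus T$, so that $H[N]$ is connected. Let $\Ps$ be the set of matrices fitting $H$ of the form
\begin{equation}\label{nf}
\Omega=\begin{bmatrix}M&\beta^T\\ \beta&L\end{bmatrix},\qquad L\succeq0,\quad \ker L=\Rs e,\quad \beta^Te=0,\quad M=\beta^TL^+\beta .
\end{equation}
They are positive semidefinite of nullity $4$. The \emph{conductances} $c_{uv}=-L_{uv}$, which may be negative, and the columns $\beta_1,\beta_2,\beta_3$ of $\beta$ range over an open subset of a vector space.

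Write $\langle w,w'\rangle=w^TL^+w'$ for $w,w'\perp e$. The column space of $\Omega$ is
\begin{equation}\label{col}
\{(\xi,w):\ w\perp e,\ \xi_i=\langle\beta_i,w\rangle\text{ for }i=1,2,3\}.
\end{equation}
If $q=\delta_u-\delta_v$, then adding $t$ to $c_{uv}$ changes $\langle w,w'\rangle$ into
\begin{equation}\label{upd}
\langle w,w'\rangle-s\langle w,q\rangle\langle q,w'\rangle,\qquad s=\frac{t}{1+t\langle q,q\rangle}.
\end{equation}

\begin{lem}\label{limit}
Every LSS matrix of $H$ has a scaling in $\Ps$. Every $\Omega\succeq0$ of nullity $4$ that fits $H$, and for which $T$ is independent, is a limit of LSS matrices.
\end{lem}
\begin{proof}
Let $g$ span the null vectors of $\Omega$ that vanish on $T$. Null vectors of $L=\Omega[N]$ extend by zeros to null vectors of $\Omega$, so $L$ has nullity one. The null space of $\Omega$ projects onto $\Rs^T$, so $M=\beta^TL^+\beta$. Hence $\Omega$ has a scaling in $\Ps$ whenever $g$ has no zero on $N$, and this covers LSS matrices. Within $\Ps$, being an LSS matrix means that finitely many rational functions of the parameters are nonzero. One such matrix exists, so they are dense in $\Ps$.

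It remains to show that if the zero set $Z$ of $g$ is larger than $T$, then an arbitrarily small perturbation shrinks it. Let $Z'$ consist of the vertices of $Z$ with a neighbour outside $Z$. Either $Z'=Z$ or $Z'$ separates $H$, so $|Z'|\ge4$. By counting equations, there is $h\ne0$ supported on $Z\setminus T$ with $\Omega h=0$ on $Z\setminus Z'$. Put $g'=g+\epsilon h$.

For each $v\in Z'$, change one entry joining $v$ to a vertex outside $Z$ so that row $v$ annihilates $g'$. Then change the diagonal outside $Z$ so that all rows do. These changes are $O(\epsilon)$, so the new $L$ is still positive semidefinite of nullity one. Finally reset $M=\beta^TL^+\beta$, which is also a small change. The vector $g'$ has fewer zeros than $g$.
\end{proof}

\subsection{Sign-Free Graphs}

Call $H$ \emph{sign-free} if some triangle-free subgraph $H_0$ has a signing all of whose extensions to $E(H)$ are realizable.

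\begin{lem}\label{free}
If a triangle-free subgraph of $H$ has a $K_5$ or $K_{2,2,2}$ minor, then $H$ is sign-free.
\end{lem}
\begin{proof}
We may assume that $H$ has a triangle, since otherwise $H_0=H$ works. Let $\Gamma_0$ be the minor. As $\Gamma_0$ is $4$-regular, $H$ contains a triangle-free subdivision $Y$ of a graph $\Gamma$ obtained from $\Gamma_0$ by splitting some vertices $v$ into adjacent vertices $v',v''$ of degree three.

\emph{Step 1: $\Gamma$ is the graph of a positive semidefinite matrix of nullity $4$ with the SAP, for which any three vertices are independent.} Let $\Omega$ be an LSS matrix of $\Gamma_0$ and let $A$ be close to $\Omega$, with the same graph. Put the entries of $A$ on the corresponding edges of $\Gamma$. For each split vertex, put $A_{vv}$ at $v'$ and add the quadratic form $\epsilon^{-1}(x_{v''}-x_{v'})^2$. Eliminating the differences $x_{v''}-x_{v'}$ gives a Schur complement of the form $A+Z(A,\epsilon)$, so Lemma \ref{sap} gives a positive semidefinite matrix of nullity $4$. The SAP persists by continuity.

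If $v''$ receives the edges $va$ and $vb$, then
\[
\pi_{v''}-\pi_{v'}=-\epsilon(\Omega_{va}\pi_a+\Omega_{vb}\pi_b)+o(\epsilon).
\]
Any four vertices of $\Gamma_0$ are independent. Hence $\pi_v$, $\Omega_{va}\pi_a+\Omega_{vb}\pi_b$ and $\pi_u$ are independent for every $u\ne v$. So for small $\epsilon>0$ any three vertices of $\Gamma$ are independent.

\emph{Step 2: for a suitable $Y$, some triangle $T$ of $H$ is joined to $Y$ by three disjoint paths, possibly trivial, which meet $Y$ only in their ends and whose ends are not on one segment.} This is clear if three branch vertices form a triangle of $H$. Otherwise every subdivision of $\Gamma$ with these branch vertices is triangle-free, and we choose $Y$ by (G3). Take any triangle $T$, and three disjoint paths from $T$ to $Y$.

Suppose their ends lie on one segment. Segments have no chords, so one path starts in a component of $H-V(Y)$. This component has a neighbour in $Y$ off the segment. Walk from that neighbour through the component until one of the three paths is first met, and reroute that path.

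\emph{Step 3.} Up to diagonal terms, an edge $uv$ of $\Gamma$ contributes $\omega(x_u-\sigma x_v)^2$ to the form of Step 1, with $\omega>0$ and $\sigma=\pm1$. On the corresponding segment replace this by
\[
\omega\sum_{j=1}^t\frac{(x_j-x_{j-1})^2}{\theta_j-\theta_{j-1}},\qquad x_0=x_u,\quad x_t=\sigma x_v,\quad 0=\theta_0<\dots<\theta_t=1 .
\]
Extend the three paths to a spanning forest of $H$ with exactly one vertex of $Y$ in each tree, and add $(x_u-x_v)^2$ for each forest edge. The graph $H_0$ of the resulting matrix is triangle-free. The matrix is positive semidefinite of nullity $4$. We have $\pi_j=(1-\theta_j)\pi_u+\theta_j\sigma\pi_v$ inside segments, and $\pi$ is constant on each tree, so the SAP holds.

The three path ends are not on one segment. By Hall's theorem they can be slid along their segments to three distinct branch vertices. So $T$ is independent for generic $\theta$. Lemma \ref{sap} now lets us give the edges outside $H_0$ small entries of arbitrary signs, and Lemma \ref{limit} gives an LSS matrix with the same signs.
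\end{proof}

\begin{lem}\label{large}
There is $n_0\ge4$ such that every $4$-connected graph with more than $n_0$ vertices is sign-free.
\end{lem}
\begin{proof}
Apply (G2) with $k=8$. The two ladders and $K_{4,8}$ are triangle-free. So is the subgraph of the double wheel in which the rim vertices are joined alternately to the two hubs. This subgraph and the circular ladder have a $K_{2,2,2}$ minor, and the other two graphs have a $K_5$ minor. A minimal subgraph having a given triangle-free minor is itself triangle-free, so Lemma \ref{free} applies.
\end{proof}

For the remaining graphs, the zeros of any nonzero semidefinite stress can be given arbitrary signs.

\begin{lem}\label{ext}
Suppose $H$ is not sign-free. Let $\Omega\ne0$ be a positive semidefinite stress matrix of a general position framework of $H$ in $\Rs^3$. Then every signing $\sigma$ of $E(H)$ that agrees with the nonzero entries of $\Omega$ is realizable.
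\end{lem}
\begin{proof}
Nonzero rows of $\Omega$ have weight at least $5$. By (G1) and Lemma \ref{free}, the graph of $\Omega$ therefore contains a triangle $T$. An affine function gives a null vector vanishing exactly on $T$; scale so that it equals $e$ on $N$. Since $\Omega\succeq0$, the indicator vector of each component of the graph of $\Omega[N]$ is a null vector of $\Omega$. This remains true if we switch whole components.

Connect these components by a minimal set of edges of $H[N]$. After switching components, we may assume that $\sigma$ is negative on these edges. Add to $\Omega[N]$ the Laplacian of the resulting connected graph, multiplied by $\epsilon>0$. Now $\ker L=\Rs e$. The Schur complement $M-\beta^TL^+\beta$ is positive semidefinite. It is $O(\epsilon)$, because every vector on $T$ extends to a null vector of the original matrix. Subtracting it from $M$ preserves the signs on the edges of $T$ and gives a matrix in $\Ps$.

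Next give the zero conductances, and the zero entries of $\beta$ on edges, small values with the signs $\sigma$. Each $\beta_i$ already has a nonzero entry, which we adjust to keep $\beta_i\perp e$. Lemma \ref{limit} completes the proof.
\end{proof}

\section{Gluing in General Position}

A solution of $\C$ is \emph{clean} if $\sum_Bx_B$ has weight at least $r+2$ for every nonzero tuple of vectors $x_B$ in the column spaces of the $\Omega_B$. This is an open condition. In this section we show that cancellation on virtual edges never forces it to fail.

\begin{thm}\label{clean}
Let $\C$ be a subfamily of an $r$-family, $r\le3$. Its clean solutions are dense among its solutions.
\end{thm}
\begin{proof}
We use induction on $|\C|$, the case of one block being trivial. If both sides of a cut are clean, each nonzero side contributes at least two nonzero entries outside the separator. This settles $r\le2$, so let $r=3$.

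Suppose that a nonempty open set $\Os$ of solutions contains no clean one. By induction and Lemma \ref{cuts}(3), we may shrink $\Os$ so that both sides of every cut are clean. Shrinking again, we find a $4$-set $X$ such that each solution in $\Os$ has a nonzero tuple $(x_B)$ with sum supported in $X$. Write $x_\Lf=\sum_{B\in\Lf}x_B$.

\emph{Step 1: all cuts are tight.} Let $(\Lf,\Rf)$ be a cut with separator $S$. Both $x_\Lf$ and $x_\Rf$ have weight at least $5$. Hence $|S|=3$, and the support of each is $S$ together with two vertices of $X$ that occur on its side only. By cleanness, each is determined up to a factor by its support. If the cut is not tight, there is a diagonal $D$ close to $I$, not scalar on $S$, with $d_id_j=1$ for all constrained edges $ij$ occurring on both sides. Scaling $\Rf$ by $D$ gives a solution in $\Os$ for which the two vectors cannot cancel on $S$, a contradiction.

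\emph{Step 2: the blocks form a chain.} Take a maximal chain $\Lf_1\subset\dots\subset\Lf_{m-1}$ of sides of cuts, with separators $S_i$. Put $\Lf_0=\emptyset$, $\Lf_m=\C$ and $\M_i=\Lf_i\setminus\Lf_{i-1}$. For $1<i<m$ the set $V(\M_i)$ misses $X$, so no subfamily of $\M_i$ is a side of a cut of $\C$. In particular $S_{i-1}\ne S_i$. Thus $x_{\M_i}$ is nonzero. It is supported in $S_{i-1}\cup S_i$, which gives $|S_{i-1}\cap S_i|\le1$. By tightness, each edge of $S_i$ then occurs in $\M_i$ and $\M_{i+1}$, and in no other $\M_j$.

Suppose that $\M_i$ has a cut $(\M',\M'')$. Each of the triangles $S_{i-1},S_i$, if it exists, lies in $V(\M')$ or in $V(\M'')$. They cannot both lie in the same one, for then the other subfamily would be a side of a cut of $\C$. So we may assume that $S_{i-1}\subseteq V(\M')$ and $S_i\subseteq V(\M'')$. Then $\Lf_{i-1}\cup\M'$ is a side of a cut, contrary to maximality. Hence each $\M_i$ is a single block, with matrix $\Omega_i$.

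\emph{Step 3: an invariant.} Fix $i<m$ and write $T=S_i=\{1,2,3\}$. Let $M=\Omega_i[T]$, and let $\xi$ be the restriction of $x_{\Lf_i}$ to $T$. The projective point
\[
\iota=[\,M_{23}\xi_1:M_{13}\xi_2:M_{12}\xi_3\,]
\]
has nonzero coordinates. It can equally be computed from the blocks after the $i$th, and a common scaling of those blocks does not change it. Any small perturbation of $\Omega_i$ among LSS matrices extends to a solution in $\Os$, by one common scaling of the earlier blocks and one of the later blocks. So $\iota$ is constant under such perturbations.

We show by induction on $i$ that, throughout $\Os$,
\begin{equation}\label{pos}
M_{jk}=\gamma\,\xi_j\xi_k\quad(j\ne k)\qquad\text{for some }\gamma>0 .
\end{equation}
After scaling all blocks alike, we may take $\Omega_i$ in the form (\ref{nf}).

\emph{Step 4: the case $i=1$.} By (\ref{col}) we may assume $\xi_j=\langle\beta_j,w\rangle$, where $w=\delta_a-\delta_b$ and $a,b\in X$. If $N=\{a,b\}$, then $\Omega_1$ has rank one and (\ref{pos}) holds. We rule out $|N|\ge3$.

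For an edge $uv$ of $H[N]$, where $H$ is the torso, put $q=\delta_u-\delta_v$, $\mu_0=\langle w,q\rangle$ and $\mu_j=\langle\beta_j,q\rangle$. The vector $(\mu_1,\mu_2,\mu_3,q)$ lies in the column space, so $\mu_1\mu_2\mu_3\neq0$. By (\ref{upd}), varying $c_{uv}$ turns the coordinates of $\iota$ into
\[
(M_{jk}-s\mu_j\mu_k)(\xi_h-s\mu_0\mu_h),\qquad\{h,j,k\}=\{1,2,3\}.
\]
These three polynomials in $s$ are proportional, and they have the same coefficient of $s^2$. Some edge has $\mu_0\ne0$, since $L^+w$ is not constant. Hence $\iota=[1:1:1]$, that is, $M_{jk}=\gamma\xi_j\xi_k$ for some $\gamma$. So the three polynomials are equal for every edge. With $\alpha_j=\mu_j/\xi_j$, their linear terms give
\[
(\alpha_j-\alpha_k)(\alpha_h-\gamma\mu_0)=0,\qquad\{h,j,k\}=\{1,2,3\}.
\]
Thus two of the $\alpha_j$ coincide, say $\alpha_1=\alpha_2$. Apply this to an edge with exactly one end in $\{a,b\}$. Then $(\mu_1,\mu_2,\mu_3,q)-\alpha_1(\xi,w)$ is a nonzero vector of weight at most $4$ in the column space, a contradiction.

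\emph{Step 5: the case $i>1$.} Let $\eta$ be the restriction of $x_{\Lf_{i-1}}$ to $S=S_{i-1}$. By induction we may normalize the tuple so that
\[
(\Omega_i)_{uv}=-\eta_u\eta_v\qquad\text{for distinct }u,v\in S .
\]
The vector $\xi-\eta$ lies in the column space of $\Omega_i$, so $\eta$ sums to zero on $S\setminus T$. If $S\cap T=\emptyset$, this says that the reciprocals of the three conductances on $S$ sum to zero, which cannot hold on an open set. So we may write $S=\{1,u,v\}$ with $\eta_v=-\eta_u$. Then $\beta_1(u)+\beta_1(v)=0$ on an open set of parameters, so $u$ and $v$ are the only neighbours of $1$ in $N$.

Scale vertex $1$ so that $\beta_1=\delta_u-\delta_v$. Then $\eta_1=-1/\eta_u$ and $c:=c_{uv}=-\eta_u^2<0$, and (\ref{col}) gives
\[
\xi=-\eta_u\,(M_{11}-1/c,\ M_{12},\ M_{13}).
\]
Thus $\iota=[I:1:1]$ with $I=M_{23}(M_{11}-1/c)/(M_{12}M_{13})$. By (\ref{upd}), adding $t$ to $c$ changes $I$ into
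\[
\frac{(cM_{11}-1)\,\bigl(M_{23}(1+tM_{11})-tM_{12}M_{13}\bigr)}{(c+t)\,M_{12}M_{13}} .
\]
This rational function is constant, so its numerator vanishes at $t=-c$. As $cM_{11}-1<0$, we obtain
\[
M_{12}M_{13}/M_{23}=M_{11}-1/c>0 .
\]
Hence $I=1$ and $M_{12}M_{13}M_{23}>0$, which is (\ref{pos}).

By (\ref{pos}), the three entries of $\Omega_{m-1}$ on the edges of $S_{m-1}$ have positive product. So do those of $\Omega_m$, by Step 4 applied from the other end. But the two triples are negatives of each other, a contradiction.
\end{proof}

\begin{lem}\label{suff}
Let $\B$ be a balanced $r$-family, $r\le3$. Some general position framework of $G$ in $\Rs^r$ has a positive semidefinite stress matrix that certifies all missing edges lying in blocks of $\B$.
\end{lem}
\begin{proof}
Take a clean solution. By Lemma \ref{real}, after a common scaling, $\Omega=\sum_B\Omega_B$ is a stress matrix of a general position framework of $G$. Let $Y=\mathcal E(y)$ satisfy $\Omega Y=0$. By semidefiniteness $\Omega_BY=0$ for all $B$. The numbers $f_{B,ij}=(\Omega_B)_{ij}Y_{ij}$ therefore satisfy
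\[
\sum_jf_{B,ij}=0\ \text{ for all }B,i,\qquad\sum_Bf_{B,ij}=0\ \text{ for all }i,j .
\]
Sum $f$ over one side of a cut. The result is a weighting of the pairs in the separator with zero sum at every vertex. On at most three vertices such a weighting is zero. So each side satisfies the same equations, and by induction $f=0$.

Thus $Y$ vanishes on all torso edges. For $v\in B$, column $v$ of $Y[B]$ is then a null vector of the LSS matrix $\Omega_B$ with at least $r+1$ zero entries. Hence $Y[B]=0$.
\end{proof}

\section{Reducing the Configuration Spectrahedron}\label{red}

Start with $\B=\{V\}$ and apply the following steps as long as possible, recomputing the torsos each time.
\begin{enumerate}
\item[(R1)] Suppose $|B|\ge r+2$ and $G_B$ is not $(r+1)$-connected. Replace $B$ by two proper subsets $B_1,B_2$ with union $B$, such that $|B_1\cap B_2|=r$ and every edge of $G_B$ lies in one of them.
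\item[(R2)] Delete a block with $r+1$ vertices.
\item[(R3)] If neither step applies and $\B$ is not balanced, delete all blocks of a minimal unbalanced subfamily.
\end{enumerate}
The current and deleted blocks are the leaves of a binary tree of splittings. There are at most $n-r$ leaves, because (R1) preserves $\sum(|B|-r)$. Any two leaves share at most $r$ vertices. Any family of two or more leaves has a cut, given by their last common ancestor. So $\B$ is an $r$-family whenever (R1) and (R2) do not apply, and the procedure ends with a balanced $r$-family $\B^*$, possibly empty. By Lemma \ref{cuts}(1) and induction, (R3) is never needed for $r\le2$.

\subsection{Unbalanced Subfamilies}

\begin{lem}\label{alg}
Let $r=3$ and suppose that (R1) and (R2) do not apply. No minimal unbalanced subfamily of $\B$ has a sign-free torso. In polynomial time one can find such a subfamily or conclude that $\B$ is balanced.
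\end{lem}
\begin{proof}
For $\C\subseteq\B$, let $U$ be the union of the complete graphs on its blocks. A pair separated by a step (R1) never again lies in a block. Following the tree of splittings, we see that every $4$-connected subgraph of $U$ lies inside a leaf.

Suppose that all cuts of $\C$ are tight. Then every set of at most three vertices that separates $U$ is a triangle of constrained edges. Splitting repeatedly along these triangles gives a tree decomposition of $U$ in which each bag has at most four vertices or induces a $4$-connected graph. A block $B\in\C$ lies in a bag, and that bag lies in a leaf, which must be $B$. So each block of $\C$ is a bag.

Let $\C$ be minimal unbalanced. Its cuts are tight by Lemma \ref{cuts}(1). Suppose that $G_B$ is sign-free for some $B\in\C$, with signed subgraph $H_0$. Group the other blocks according to the component of $U-B$ that they meet. Each group is balanced and has at most three vertices in $B$, so it contains at most two edges of $H_0$. Switch each group so that it gives these edges a sign opposite to their sign in $H_0$. Give every other edge of $G_B$ that occurs in a group a sign opposite to one it has there. This signing of $G_B$ extends to a realizable one, so $\C$ is balanced, a contradiction.

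By Lemma \ref{large}, all blocks deleted so far have at most $n_0$ vertices, and so do the blocks of any minimal unbalanced subfamily. It therefore suffices to test balance for families $\C$ of such small blocks. Starting from all small blocks and discarding them one at a time then yields a minimal unbalanced subfamily, if there is one.

If $\C$ has a cut that is not tight, it has one in which a side consists of the blocks meeting a single component of $U-S$, with $|S|\le3$. We find it by enumeration and test its two sides separately. Otherwise we use the tree decomposition above. A bag with more than $n_0$ vertices would lie in a current block $B\notin\C$, and so would contain no constrained edge. It would then be the only bag, and $B$ would contain a block of $\C$, which is impossible. So all bags have at most $n_0$ vertices.

Balance is now decided by dynamic programming over the tree, recording which signs each edge of a separating triangle has received so far. The realizable signings of graphs with at most $n_0$ vertices form a fixed finite table.
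\end{proof}

\subsection{Linked Pairs Survive the Reduction}

Fix $p$ in general position in $\Rs^r$. For a block $B$ and $y\in\Rs^{\overline E(G)}$, consider the squared distances of $p$ on $B$, increased by $y_{ij}$ on each missing edge. Let $\X_B(y)$ be their projected Gram matrix, as in \cite{alf15}. It is affine in $y$. It is positive semidefinite exactly when these are the squared distances of a point set, and definite exactly when that set is also affinely independent. Put
\[
\F(\B)=\{y:\ \X_B(y)\succeq0\text{ for all }B\in\B\}.
\]
Then $\F(\{V\})$ is the Cayley configuration spectrahedron of \cite{alf15}, and $kl$ is universally linked exactly when $y_{kl}$ vanishes on it.

\begin{lem}\label{nec}
Let $r\le3$. Every pair $kl$ that is universally linked in $(G,p)$ lies in a block of $\B^*$.
\end{lem}
\begin{proof}
Let a step turn $\B$ into $\B'$. We show that if some $y\in\F(\B')$ has $y_{kl}\ne0$, then so does some point of $\F(\B)$. This suffices, because $y_{kl}$ is unrestricted on $\F(\B^*)$ when $kl$ lies in no block.

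Consider (R1). The pairs between $B_1\setminus B_2$ and $B_2\setminus B_1$ are missing edges that lie in no other block. If $kl$ is one of them, reflect $p$ on $B_2$ in the hyperplane spanned by $B_1\cap B_2$. Within $B$ this changes the distances of these pairs only, and by general position it changes that of $kl$. Otherwise, glue the point sets that $y$ defines on $B_1$ and $B_2$ along their common part, and redefine $y$ on these pairs accordingly.

Now let the step delete a subfamily $\C$. Let $J$ be the set of missing edges that lie in no block outside $\C$. We claim that some $y^*$ supported on $J$ has $\X_B(y^*)\succ0$ for all $B\in\C$. Granting this, $y^*+\epsilon y\in\F(\B)$ for all small $\epsilon>0$, and we are done. For (R2), take $y^*=0$.

Suppose the claim fails for (R3). Apply the semidefinite Farkas lemma to $\bigoplus_{B\in\C}\X_B(y)$, as is done for a single block in \cite[Section 4]{alf15}. It gives matrices $\Omega_B\succeq0$, not all zero, whose rows are affine dependencies of $p$ on $B$ and whose sum vanishes on $J$. So each $\Omega_B$ is a stress matrix of its torso, and the sum vanishes on the constrained edges.

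The blocks with $\Omega_B=0$ form a proper subfamily of $\C$, so we may choose realizable signings that balance it. For the other blocks, Lemmas \ref{alg} and \ref{ext} let us keep the signs of $\Omega_B$ and sign its zeros as we please. Consider a constrained edge lying in one of these other blocks. If it has a nonzero entry in some $\Omega_B$, it has entries of both signs. If not, one of its signs is at our disposal, and we choose it opposite to another. Thus $\C$ is balanced, a contradiction.
\end{proof}

\section{Proofs of the Main Results}\label{proofs}

\begin{proof}[Proof of Theorems \ref{main1} and \ref{main2}]
The family $\B^*$ is constructed from $G$ alone. By Lemma \ref{nec} its blocks contain all linkable pairs, so Lemma \ref{suff} gives Theorem \ref{main1}. The same two lemmas and Theorem \ref{pair} give Part 1 of Theorem \ref{main2}. Part 2 follows from Lemma \ref{cuts}(1) by induction. The procedure has $O(n)$ steps, and by Lemma \ref{alg} each takes polynomial time. This gives Part 3.
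\end{proof}

\begin{proof}[Proof of Theorem \ref{main3}]
Form ten sets $C_1,\dots,C_{10}$ of size $r+2$ by adding new \emph{private} vertices to each of the following:
\[
\begin{array}{lll}
C_1:\{1,2,3,4,u,u'\},&C_2:\{1,2,3,4,v,v'\},&C_3:\{1,2,3,4\},\\
C_4:\{1,2,u,w\},&C_5:\{1,2,w,v\},&\\
C_6:\{3,4,u',w'\},&C_7:\{3,4,w',v'\},&\\
C_8:\{1,u,k\},&C_9:\{u,k,u'\},&C_{10}:\{k,u',3\}.
\end{array}
\]
Let $G$ be the union of the complete graphs on these sets, less the pairs $ku$, $ku'$ and those in $\{1,2\}\times\{3,4,u,w,v\}$ and $\{3,4\}\times\{u',w',v'\}$. We show that $ku$ is the required pair.

\emph{No stress certifies $ku$.} Let $p$ be in general position, and let $z_h$ be the affine dependency with support $C_h$. Order the vertices with the private ones first, followed by $k,w,w',u,u',v,v',1,2,3,4$. In the union of the complete graphs, each vertex either has at most $r$ later neighbours, or forms a set $C_h$ with them. Suppose the earlier rows of a stress matrix have been cleared. In the first case the next row is zero. In the second it is cleared by subtracting a multiple of $z_hz_h^T$. So every stress matrix of $(G,p)$ has the form $\Omega=\sum_h\lambda_hz_hz_h^T$.

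The zero entries at $ku$ and $ku'$ show that $\lambda_8,\lambda_9,\lambda_{10}$ vanish together. Suppose they are nonzero, and put $a_h=z_h(1)/z_h(2)$ and $b_h=z_h(3)/z_h(4)$ where defined. The entries at $1u,2u$ give $\lambda_1\lambda_4\ne0$ and $a_1\ne a_4$. Those at $1w,2w,1v,2v$ give $\lambda_5\lambda_2\ne0$ and $a_4=a_5=a_2$. So $a_1\ne a_2$, and likewise $b_1\ne b_2$. The submatrix of $\lambda_1z_1z_1^T+\lambda_2z_2z_2^T$ on $\{1,2\}\times\{3,4\}$ then has rank two, and $\lambda_3z_3z_3^T$ cannot cancel it.

Hence the rows of $\Omega$ vanish at $k$ and at the private vertices of $C_8,C_9,C_{10}$. Take an affine function that is zero at $p^1,p^3$ but not at $p^u$. Let $f$ be its vector of values, reset to zero on those rows. Then $Y=\delta_kf^T+f\delta_k^T$ is supported on missing edges, $\Omega Y=0$ and $Y_{ku}\ne0$.

\emph{The pair $ku$ is linkable.} Now let $z_h$ be the indicator vector of $C_h$, except that
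\begin{gather*}
z_2(3)=z_2(4)=2,\qquad z_2(v')=\tfrac12,\qquad z_3(3)=z_3(4)=-3,\\
z_4(u)=z_5(w)=z_5(v)=z_6(u')=z_7(w')=z_7(v')=z_9(k)=-1 .
\end{gather*}
We check that every combination involving at least two of the $z_h$ has weight at least $r+2$. It suffices to treat $r=4$, since each further dimension adds a private vertex to every set.

First consider $z_1,\dots,z_7$. Call $\{z_4,z_5\}$ and $\{z_6,z_7\}$ \emph{wires}. On its private vertices and $w$ or $w'$, a wire contributes three nonzero entries if one of its vectors is used, and at least four if both are. So we may assume that at most one wire is used. Let $t$ of the vectors $z_1,z_2,z_3$ be used. Outside $\{1,2,3,4\}$ they have disjoint supports of size two.
\begin{itemize}
\item With no wire, the weight is at least $4+2$ if $t=2$, and at least $6$ if $t=3$.
\item With one wire, it is $4+2$ if $t=0$. It is at least $3+3$ if $t=1$, since each of $C_1,C_2,C_3$ has three vertices off the wire. It is at least $3+3$ or $4+2$ if $t\ge2$.
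\end{itemize}
Finally, each of $C_8,C_9,C_{10}$ has three private vertices and meets the earlier sets in at most three, so adding these vectors preserves the bound.

By Lemma \ref{real}, up to a common scaling the $z_h$ are affine dependencies of a general position configuration $p$. The matrix $\Omega=\sum_{h\le7}z_hz_h^T$ vanishes on the missing edges. If $\Omega\,\mathcal E(y)=0$, then $\mathcal E(y)z_3=\mathcal E(y)z_1=0$. Row $1$ of these equations gives $y_{13}+y_{14}=0$ and $y_{13}+y_{14}+y_{1u}=0$, so $y_{1u}=0$. Row $3$ gives $y_{3u'}=0$ in the same way.

By Theorem \ref{pair}, the pairs $1u$ and $3u'$ are universally linked, so adding them as edges does not change the set of equivalent frameworks. In the enlarged framework $\sum_{h\ge8}z_hz_h^T$ is a stress matrix. It certifies $ku$, because row $k$ of $\mathcal E(y)z_8=0$ reads $y_{ku}=0$. Hence $ku$ is universally linked in $(G,p)$.
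\end{proof}

\end{document}
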